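\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\sF}{\mathscr F}
\newcommand{\sP}{\mathscr P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\title{\bf TCI for SDEs with irregular drifts\\ without Zvonkin's transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
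We give short proofs of the two transportation cost inequalities of Suo,
Yuan and Zhang for SDEs, on a finite time interval and for the uniform
metric. We prove $T_2(C)$ when the drift is Lipschitz plus bounded
measurable, the diffusion matrix is Lipschitz and bounded with bounded
inverse, and the initial law satisfies $T_2$. We prove $T_1(C)$ for
time-homogeneous equations in $\R^d$ started at a point, when the diffusion
matrix is bounded, measurable and uniformly elliptic, and the drift is an
$L^p$ field, $p\ge d$, plus a field that either grows at most linearly or is
dissipative with matching polynomial growth.
\end{abstract}

\section{Introduction}

Write $\sP(E)$ for the Borel probability measures on a Polish space
$(E,\rho)$, and $\mathscr C(\nu,\mu)$ for the couplings of
$\nu,\mu\in\sP(E)$. For $p\ge1$, the Wasserstein distance and the relative
entropy are
\[
\W_p^\rho(\nu,\mu)=\inf_{\pi\in\mathscr C(\nu,\mu)}
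\Big(\int\rho^p\,\dd\pi\Big)^{1/p},\qquad
H(\nu|\mu)=\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu,
\]
with $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$. The transportation cost
inequality (TCI) $T_p(C)$ for $\mu$ is the statement
\[
\W_p^\rho(\nu,\mu)\le\sqrt{2CH(\nu|\mu)},\qquad \nu\in\sP(E).
\]

Talagrand \cite{T} proved $T_2(C)$ for Gaussian measures. For diffusions with
Lipschitz or dissipative coefficients, such inequalities come from Girsanov's
theorem and the synchronous coupling; see \cite{DGW,P,U}, and \cite{BL} for a
recent adapted version. Irregular drifts have been treated by a change of
variables that removes them. Bartl and Tangpi \cite{BT} did this in dimension
one. Bahlali, Mouchtabih and Tangpi \cite{BMT} obtained $T_2(C)$ for
measurable drifts and Sobolev diffusion coefficients from Zvonkin's
transformation, parabolic Sobolev estimates and Krylov's estimate. Suo, Yuan
and Zhang \cite{SYZ} proved two theorems: $T_2(C)$ for a Lipschitz plus
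bounded Dini continuous drift, including random initial points, and $T_1(C)$
for a drift with a singular part in $L^p$, $p>d$. Both of their proofs use
Zvonkin's transformation. Its construction needs second derivative estimates
for a diffusion semigroup in the first case, and elliptic $W^{2,p}$ theory in
the second.

The purpose of this paper is to prove both theorems of \cite{SYZ} in full,
with no change of variables and no regularity theory for PDEs. For $T_2(C)$
we make two observations. First, Girsanov's theorem and the Cauchy--Schwarz
inequality give a Poincar\'e inequality on path space in which the irregular
drift enters only through its supremum. This controls the cost of
transporting a bounded density. Second, a general density can be made bounded
by stopping its martingale at level $2$, at a cost proportional to the
entropy. For $T_1(C)$ we absorb the singular drift by subtracting a convex
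function from the Lyapunov function $\sqrt{1+|x|^2}$. As a by-product, the
Dini condition disappears from the first theorem, and the continuity and
Sobolev conditions on the diffusion matrix disappear from the second.

Several ideas are borrowed. The plan of combining a Poincar\'e inequality with
a truncation of the density is due to Cattiaux and Guillin \cite{CG}. They
work in finite dimension and cut the density off on a level set, which under
Gaussian integrability loses a logarithmic factor. We avoid that loss with a
stopping time, as in Gundy's martingale decomposition \cite{G}. Poincar\'e
inequalities on path space were derived from martingale representation in
\cite{CHL}. The perturbation of the noise that we use is Bismut's \cite{B},
the linearization of $T_2$ is from \cite{OV}, and our treatment of the
Girsanov density is an instance of the theory of $A_2$ weights for martingales
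\cite{Ka}. Convex solutions of the Monge--Amp\`ere equation are the classical
tool of Aleksandrov and Krylov for occupation times; see
\cite[Chapter 2]{K1}, and \cite{K2} for drifts in $L^d$.

Section 2 recalls how a Poincar\'e inequality bounds $\W_2$. Section 3 states
the two theorems, which are proved in Sections 4 and 5.

\section{A general result}

For a Lipschitz function $F$ on $(E,\rho)$, set
\[
|\nabla F|(x)=\limsup_{y\to x}\frac{|F(y)-F(x)|}{\rho(x,y)},
\]
with value $0$ at isolated points. For bounded Lipschitz $\phi$, let
$\phi_0=\phi$ and $\phi_s(x)=\inf_y\{\phi(y)+\rho(x,y)^2/(2s)\}$, $s>0$. We
use two standard facts. The function $(s,x)\mapsto\phi_s(x)$ is bounded and
Lipschitz, and for every $x$,
\begin{equation}\label{HJ}
\partial_s\phi_s(x)+\tfrac12|\nabla\phi_s|^2(x)\le0\quad\text{for a.e. }s>0;
\end{equation}
see \cite[Section 3]{AGS}. Kantorovich duality \cite[Chapter 1]{V} says that
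$\frac12\W_2^\rho(\nu,\mu)^2$ is the supremum of $\nu(\phi_1)-\mu(\phi)$ over
all such $\phi$.

The next lemma is known; see \cite{J,L}. We include a proof by the
Hamilton--Jacobi method of \cite{BGL,Ku}.

\begin{lem}\label{chi}
Let $\mu\in\sP(E)$ satisfy $\Var_\mu(F)\le\lambda\,\mu(|\nabla F|^2)$ for all
bounded Lipschitz $F$. Then every probability density $f\in L^2(\mu)$
satisfies
\[
\W_2^\rho(f\mu,\mu)^2\le4\lambda\Var_\mu(f).
\]
\end{lem}

\begin{proof}
For $s\in[0,1]$, put $f_s=1+(2s-s^2)(f-1)$, so that $f_s\ge(1-s)^2$, and
$a_s=(1-s)\mu(|\nabla\phi_s|^2)^{1/2}$. The map $s\mapsto\mu(f_s\phi_s)$ is
Lipschitz. By \eqref{HJ} and the hypothesis, for a.e.\ $s$,
\begin{align*}
\frac{\dd}{\dd s}\mu(f_s\phi_s)
&\le2(1-s)\mu\big((f-1)\phi_s\big)-\tfrac12a_s^2\\
&\le2a_s\sqrt{\lambda\Var_\mu(f)}-\tfrac12a_s^2\le2\lambda\Var_\mu(f).
\end{align*}
Integrate over $[0,1]$ and take the supremum over $\phi$.
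\end{proof}

From now on $T>0$ is fixed, and $C([0,T];\R^d)$ carries the uniform metric
$\rho_T$. We write $\|\cdot\|$ for the operator norm and $W$ for a
$d$-dimensional Brownian motion. If $N$ is a continuous local martingale in
$\R^n$ with $N_0=0$ and $\langle N^i\rangle_T\le a$ for each $i$, then
\begin{equation}\label{gauss}
\bE\exp\Big(\frac1{4na}\sup_{t\le T}|N_t|^2\Big)\le3 .
\end{equation}
This follows by integrating the usual bound
$\bP(\sup_t|N^i_t|\ge r)\le2\e^{-r^2/(2a)}$ and using the convexity of the
exponential.

\section{TCI for SDEs with irregular coefficients}

\subsection{$T_2(C)$ for SDEs with bounded measurable drift}

The first equation is
\begin{equation}\label{sde1}
\dd X_t=\{B_t(X_t)+b_t(X_t)\}\dd t+\sigma_t(X_t)\dd W_t,\qquad t\in[0,T].
\end{equation}
Its coefficients $B,b:[0,T]\times\R^d\to\R^d$ and
$\sigma:[0,T]\times\R^d\to\R^d\otimes\R^d$ are Borel. We assume that, for some
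$K>0$ and all $t,x,y$:
\begin{enumerate}
\item[(A1)] $|b_t(x)|\le K$.
\item[(A2)] $\sup_t|B_t(0)|<\infty$, the matrix $\sigma_t(x)$ is invertible,
$\|\sigma_t(x)\|+\|\sigma_t(x)^{-1}\|\le K$, and
\[
|B_t(x)-B_t(y)|+\|\sigma_t(x)-\sigma_t(y)\|\le K|x-y|.
\]
\end{enumerate}
By Girsanov's theorem, \eqref{sde1} has a weak solution, unique in law, for
each initial distribution $\mu$. Call its law $\PP^\mu$ and put
$\PP^x=\PP^{\delta_x}$. Then $\PP^\mu=\int\PP^x\mu(\dd x)$.

\begin{thm}\label{thm2}
Under {\rm(A1)--(A2)} there is a constant $C=C(d,T,K)$ with the following
properties.

{\rm(1)} For every $x\in\R^d$,
\[
\W_2^{\rho_T}(\Q,\PP^x)^2\le CH(\Q|\PP^x),\qquad\Q\in\sP(C([0,T];\R^d)).
\]

{\rm(2)} For $\mu\in\sP(\R^d)$, the inequality
\begin{equation}\label{path}
\W_2^{\rho_T}(\Q,\PP^\mu)^2\le C_1H(\Q|\PP^\mu),\qquad\Q\in\sP(C([0,T];\R^d)),
\end{equation}
holds for some $C_1$ if and only if, for the Euclidean metric $\rho$,
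\begin{equation}\label{init}
\W_2^{\rho}(\nu,\mu)^2\le C_2H(\nu|\mu),\qquad\nu\in\sP(\R^d),
\end{equation}
holds for some $C_2$. Given $C_2$, one can take $C_1=C(1+C_2)$.
\end{thm}

\begin{rem}
Theorem 3.1 of \cite{SYZ} has the same conclusions under the further
assumptions that $b$ is Dini continuous and that $\sigma$ is $C^2$ with bounded
second derivatives. The equation then has a unique strong solution, whose law
is $\PP^\mu$. Our proof does not use strong solvability of \eqref{sde1}.
\end{rem}

\subsection{$T_1(C)$ for SDEs with singular drift}

The second equation is
\begin{equation}\label{sde2}
\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad X_0=x,
\end{equation}
with Borel coefficients on $\R^d$ subject to the following conditions.
\begin{enumerate}
\item[$(H^b)$] $b=b_1+b_2$, where $b_1\in L^p(\R^d)$ for some
$p\in[d,\infty]$, and $b_2$ satisfies one of two conditions:

(1) there are $\kappa_1,\kappa_2,\kappa_3>0$ and $r>-1$ such that, for all $y$,
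\[
\langle y,b_2(y)\rangle\le-\kappa_1|y|^{2+r}+\kappa_2,\qquad
|b_2(y)|\le\kappa_3(1+|y|^{1+r});
\]

(2) there is $\kappa_4\ge0$ such that $|b_2(y)|\le\kappa_4(1+|y|)$ for all $y$.
\item[$(H^\sigma)$] There is $c_0\ge1$ such that
$c_0^{-1}|\xi|^2\le|\sigma^*(y)\xi|^2\le c_0|\xi|^2$ for all $y,\xi\in\R^d$.
\end{enumerate}
As usual, the definition of a solution includes
$\int_0^T|b(X_t)|\dd t<\infty$ a.s.

\begin{thm}\label{thm1}
Under $(H^b)$ and $(H^\sigma)$, for every $x\in\R^d$, the law of any weak
solution of \eqref{sde2} on $[0,T]$ satisfies $T_1(C)$ for the metric
$\rho_T$, with $C$ depending on $x$, $T$ and the coefficients.
\end{thm}

\begin{rem}
Theorem 3.2 of \cite{SYZ} is the case where $p>d$ and $\sigma$ is H\"older
continuous with $\|\nabla\sigma\|\in L^p$. In that case there is a unique
strong solution \cite{XZ}. We make no claim about existence or uniqueness
under the weaker conditions above.
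\end{rem}

\section{Proof of Theorem \ref{thm2}}

Fix $\mu$ satisfying \eqref{init} with $C_2\ge0$. A Dirac mass does so with
$C_2=0$. In this section $c$ denotes constants that depend only on $d,T,K$.

Let $(X_0,W)$ be the coordinates on the product of $(\R^d,\mu)$ and Wiener
space. Denote the product measure by $\bP_0$ and the augmented filtration by
$(\sF_t)$. Let $X$ solve the Lipschitz equation
\[
\dd X_t=B_t(X_t)\dd t+\sigma_t(X_t)\dd W_t,
\]
and define
\[
\theta_t=(\sigma_t^{-1}b_t)(X_t),\qquad
L_t=\exp\Big(\int_0^t\langle\theta_s,\dd W_s\rangle
-\frac12\int_0^t|\theta_s|^2\dd s\Big),\qquad \bP=L_T\bP_0 .
\]
Note that $|\theta|\le K^2$. Under $\bP$, the process
$\tilde W_t=W_t-\int_0^t\theta_s\dd s$ is a Brownian motion and $X$ solves
\eqref{sde1} driven by $\tilde W$, so $X$ has law $\PP^\mu$. We write $\bE_0$
and $\bE$ for expectation under $\bP_0$ and $\bP$.

\subsection{A Poincar\'e inequality for $\PP^\mu$}

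Let $F$ be bounded and Lipschitz on $C([0,T];\R^d)$, and put
$I=\PP^\mu(|\nabla F|^2)^{1/2}$. The first lemma is the usual stability
estimate for Lipschitz equations, with a weight. In it we allow $\sF_0$ to be
enlarged by random variables independent of $W$.

\begin{lem}\label{stab}
Let $v$ be a bounded progressive process and let $a\ge0$. For small $\ep>0$,
let $Y^\ep$ solve
\[
\dd Y^\ep_t=B_t(Y^\ep_t)\dd t+\sigma_t(Y^\ep_t)(\dd W_t-\ep v_t\dd t),
\qquad \bE_0|Y^\ep_0-X_0|^2\le a\ep^2 .
\]
Then $\bE_0\rho_T(X,Y^\ep)^2=O(\ep^2)$, and
\[
\limsup_{\ep\downarrow0}\frac1\ep\,\bE_0|F(Y^\ep)-F(X)|
\le cI\Big(a+\bE_0\int_0^TL_t^{-1}|v_t|^2\dd t\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Define $\hat L$ like $L$, with $-\theta$ in place of $\theta$. Since
$L_t\hat L_t=\exp(-\int_0^t|\theta_s|^2\dd s)$, we have
$\hat L_t\le L_t^{-1}\le c\hat L_t$. Under $\hat L_T\bP_0$, the process
$\hat W_t=W_t+\int_0^t\theta_s\dd s$ is a Brownian motion, and
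\begin{align*}
\dd(Y^\ep_t-X_t)={}&\{B_t(Y^\ep_t)-B_t(X_t)-\ep\sigma_t(Y^\ep_t)v_t\}\dd t\\
&+\{\sigma_t(Y^\ep_t)-\sigma_t(X_t)\}(\dd\hat W_t-\theta_t\dd t).
\end{align*}
Doob's inequality and Gronwall's lemma under this measure give
\begin{equation}\label{weight}
\bE_0\big[L_T^{-1}\rho_T(X,Y^\ep)^2\big]
\le c\ep^2\Big(a+\bE_0\int_0^TL_t^{-1}|v_t|^2\dd t\Big).
\end{equation}
The same computation with $\theta=0$ gives the first assertion.

For $r>0$, let $G_r(\xi)$ be the supremum of
$|F(\eta)-F(\xi)|/\rho_T(\xi,\eta)$ over $0<\rho_T(\xi,\eta)<r$. Then
\[
|F(Y^\ep)-F(X)|\le G_r(X)\rho_T(X,Y^\ep)+2\|F\|_\infty r^{-2}\rho_T(X,Y^\ep)^2 .
\]
The last term has expectation $O(\ep^2)$. By the Cauchy--Schwarz inequality,
\[
\bE_0\big[G_r(X)\rho_T(X,Y^\ep)\big]
\le\PP^\mu(G_r^2)^{1/2}\big(\bE_0[L_T^{-1}\rho_T(X,Y^\ep)^2]\big)^{1/2}.
\]
Insert \eqref{weight}, divide by $\ep$ and let $\ep\downarrow0$. Finally let
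$r\downarrow0$, so that $G_r$ decreases boundedly to $|\nabla F|$.
\end{proof}

\begin{lem}\label{poin}
$\Var_{\PP^\mu}(F)\le c(1+C_2)\,\PP^\mu(|\nabla F|^2)$.
\end{lem}

\begin{proof}
Subtract a constant so that $\bE_0F(X)=0$. Martingale representation under
$\bP_0$ gives
\begin{equation}\label{rep}
F(X)=u(X_0)+\int_0^T\langle Z_t,\dd W_t\rangle,\qquad
\bE_0\int_0^T|Z_t|^2\dd t<\infty,
\end{equation}
where $u(x)=\bE_0[F(X)|X_0=x]$ is bounded and $\mu(u)=0$. We apply Lemma
\ref{stab} once for each term.

First take $v=0$. For small $\ep$, the measure $(1+\ep u)\mu$ is a probability
whose entropy relative to $\mu$ is at most $\ep^2\mu(u^2)$. Let
$(X_0,Y_0^\ep)$ be an optimal coupling of $\mu$ and $(1+\ep u)\mu$, independent
of $W$. By \eqref{init} we may take $a=C_2\mu(u^2)$. Since
$\bE_0[F(Y^\ep)-F(X)]=\ep\mu(u^2)$, Lemma \ref{stab} yields
\begin{equation}\label{ubound}
\mu(u^2)\le cC_2I^2 .
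\end{equation}

Next take $Y_0^\ep=X_0$ and $v_t=L_tZ_t\one_{\{|L_tZ_t|\le n\}}$. Put
\[
D_\ep=\exp\Big(\ep\int_0^T\langle v_t,\dd W_t\rangle
-\frac{\ep^2}2\int_0^T|v_t|^2\dd t\Big).
\]
By Girsanov's theorem, $\bE_0[D_\ep F(Y^\ep)]=\bE_0F(X)$. In $L^2(\bP_0)$ we
have $F(Y^\ep)\to F(X)$ and
$(D_\ep-1)/\ep\to\int_0^T\langle v_t,\dd W_t\rangle$. Hence, by \eqref{rep},
\[
\frac{\bE_0[F(X)-F(Y^\ep)]}\ep=\bE_0\Big[\frac{D_\ep-1}\ep F(Y^\ep)\Big]
\longrightarrow\bE_0\int_0^T\langle Z_t,v_t\rangle\dd t=:J_n<\infty .
\]
Our choice of $v$ makes
$\langle Z_t,v_t\rangle=L_t^{-1}|v_t|^2=L_t|Z_t|^2\one_{\{|L_tZ_t|\le n\}}$.
Lemma \ref{stab} therefore gives $J_n\le cIJ_n^{1/2}$, and letting
$n\to\infty$ we get
\begin{equation}\label{Zbound}
\bE\int_0^T|Z_t|^2\dd t\le cI^2 .
\end{equation}

Now write $\dd W_t=\dd\tilde W_t+\theta_t\dd t$ in \eqref{rep}. As $\theta$ is
bounded, It\^o's isometry under $\bP$, \eqref{ubound} and \eqref{Zbound} give
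$\Var_{\PP^\mu}(F)\le\bE F(X)^2\le c(1+C_2)I^2$.
\end{proof}

\subsection{Stopping the density}

Let $h(x)=x\log x-x+1$. For $x\ge0$ and $y\in\R$,
\begin{equation}\label{elem}
xy\le h(x)+\e^y-1,\qquad (x\wedge2-1)^2\le4h(x),\qquad
x\one_{\{x\ge2\}}\le6h(x).
\end{equation}
The first is Young's inequality. The other two hold because $h''\ge1/2$ on
$(0,2]$, while $h(x)/x$ increases on $[1,\infty)$ and $h(2)>1/3$.

\begin{proof}[Proof of Theorem \ref{thm2}]
We show that \eqref{init} implies \eqref{path} with $C_1=c(1+C_2)$. Taking
$\mu=\delta_x$ then gives (1).

Let $\Q=g\PP^\mu$ have finite entropy $H=H(\Q|\PP^\mu)$, and set
$M_t=\bE[g(X)|\sF_t]$. This martingale has a continuous version, because $LM$
is a $\bP_0$-martingale in a Brownian filtration. Write $M_0=m(X_0)$ and put
\[
\tau=\inf\{t:M_t\ge2\}\wedge T,\qquad A=\{\tau<T\}.
\]
By Jensen's inequality and \eqref{elem},
\begin{equation}\label{ent}
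\mu(h(m))\le\bE h(M_\tau)\le\bE h(M_T)=H,\qquad\bP(A)\le3H .
\end{equation}
For a probability density $f$ with respect to $\bP$, let $\Q_f$ be the law of
$X$ under $f\bP$. We pass from $\Q=\Q_{M_T}$ to $\PP^\mu$ in three steps.

\smallskip
\emph{Step 1: from $M_T$ to $M_\tau$.} Let $\bar X$ agree with $X$ up to time
$\tau$, and solve the ordinary differential equation
$\dd\bar X_t=B_t(\bar X_t)\dd t$ afterwards. The whole path $\bar X$ is
$\sF_\tau$-measurable, so it has the same law under $M_T\bP$ and $M_\tau\bP$.
The distance $\Gamma=\rho_T(X,\bar X)$ vanishes off $A$, and Gronwall's lemma
gives
\[
\Gamma\le c\Big(1+\sup_{t\le T}|N_t|\Big),\qquad
N_t=\int_{t\wedge\tau}^t\sigma_s(X_s)\dd\tilde W_s .
\]
Since $N=\one_AN$, the process $N$ is also a martingale under $\bP(\cdot|A)$
when $\bP(A)>0$. Thus \eqref{gauss} provides $\delta=\delta(d,T,K)>0$ with
$\bE[\e^{\delta\Gamma^2}-1]\le c\bP(A)$. For $f=M_T$ and for $f=M_\tau$,
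\eqref{elem} and \eqref{ent} give
\[
\delta\,\bE[f\Gamma^2]\le\bE h(f)+\bE[\e^{\delta\Gamma^2}-1]\le cH .
\]
By the triangle inequality through the common law of $\bar X$,
\begin{equation}\label{s1}
\W_2^{\rho_T}(\Q,\Q_{M_\tau})^2\le cH .
\end{equation}

\emph{Step 2: the excess at time zero.} This step is empty when $\mu=\delta_x$,
for then $m=1$. If $M_0<2$, then $M_\tau\le2$ by continuity. Otherwise
$\tau=0$. Hence
\[
M_\tau=M_\tau\wedge2+(m(X_0)-2)^+ .
\]
Let $\pi$ be an optimal coupling of $m\mu$ and $\mu$, and put
$\pi'(\dd x,\dd y)=(1-2/m(x))^+\pi(\dd x,\dd y)$. The first marginal of $\pi'$
is $(m-2)^+\mu$. As $\pi'\le\pi$, the second is $k\mu$ with $0\le k\le1$. By
\eqref{init}, \eqref{elem} and \eqref{ent},
\[
\mu(k)=\mu((m-2)^+)\le6H,\qquad\int|x-y|^2\dd\pi'\le C_2H .
\]
Define the probability density $f=M_\tau\wedge2+k(X_0)$. To couple
$\Q_{M_\tau}$ and $\Q_f$, leave the common part coming from $M_\tau\wedge2$ in
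place, and couple the remainders by
$\int\PP^x\otimes\PP^y\,\pi'(\dd x,\dd y)$. Since $b$ and $\sigma$ are bounded,
Gronwall's lemma applied to two independent solutions gives
$\int\rho_T^2\,\dd(\PP^x\otimes\PP^y)\le c(1+|x-y|^2)$. Therefore
\begin{equation}\label{s2}
\W_2^{\rho_T}(\Q_{M_\tau},\Q_f)^2\le c(1+C_2)H .
\end{equation}

\emph{Step 3: the bounded density.} The density of $\Q_f$ with respect to
$\PP^\mu$ is $\bE[f|X]$. Its variance is at most
\[
\bE(f-1)^2\le2\bE(M_\tau\wedge2-1)^2+2\mu(k^2)\le20H .
\]
Lemmas \ref{chi} and \ref{poin} give
$\W_2^{\rho_T}(\Q_f,\PP^\mu)^2\le c(1+C_2)H$. With \eqref{s1} and \eqref{s2},
this proves \eqref{path}.

\smallskip
Conversely, let $\mu$ be any initial law for which \eqref{path} holds, and let
$\nu\ll\mu$. Then
$\frac{\dd\PP^\nu}{\dd\PP^\mu}(\xi)=\frac{\dd\nu}{\dd\mu}(\xi_0)$, so
$H(\PP^\nu|\PP^\mu)=H(\nu|\mu)$. Evaluation at time $0$ is $1$-Lipschitz, so
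$\W_2^\rho(\nu,\mu)\le\W_2^{\rho_T}(\PP^\nu,\PP^\mu)$. Hence \eqref{init} holds
with $C_2=C_1$.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

We use two classical results. The first is the criterion of Djellout, Guillin
and Wu \cite[Theorem 2.3]{DGW}: a measure $\mu\in\sP(E)$ satisfies $T_1(C)$ if
$\iint\e^{\delta\rho^2}\dd\mu\,\dd\mu<\infty$ for some $\delta>0$, with $C$
bounded in terms of $\delta$ and this integral.

The second is the Brenier--McCann theorem; see \cite{Br,M1} and
\cite[Theorem 4.4]{M2}. If $w,w'\ge0$ have the same finite positive integral
over $\R^d$, there is a convex function $\psi$, finite a.e.\ on $\{w>0\}$,
whose gradient pushes $w\,\dd y$ forward to $w'\dd y$. Moreover,
$w=w'(\nabla\psi)\det\nabla^2\psi$ a.e.\ on $\{w>0\}$, where $\nabla^2\psi$ is
the absolutely continuous part of the distributional Hessian.

Let $\mathbb B_\ep$ be the ball of radius $\ep$ centred at $0$ in $\R^d$.

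\begin{lem}\label{convex}
Let $g:\R^d\to[0,\infty)$ be Borel, with $\int g^d\dd y<\vol(\mathbb B_\ep)$.
There are smooth convex functions $\psi_n$ such that $\psi_n(0)=0$,
$|\nabla\psi_n|\le\ep$, and
\[
\liminf_{n\to\infty}\Delta\psi_n(y)\ge g(y)\quad\text{for every }y\in\R^d .
\]
\end{lem}

\begin{proof}
By the Vitali--Carath\'eodory theorem, $g^d$ has a lower semicontinuous
majorant with integral less than $\vol(\mathbb B_\ep)$. Adding a positive
continuous function, we obtain a lower semicontinuous $w>g^d$ with integral
equal to $\vol(\mathbb B_\ep)$. Apply the Brenier--McCann theorem with
$w'=\one_{\mathbb B_\ep}$. As $w>0$, the convex function $\psi$ is finite
everywhere, and $|\nabla\psi|\le\ep$ and $\det\nabla^2\psi=w$ a.e. The singular
part of its Hessian is nonnegative, so the arithmetic--geometric mean
inequality gives $\Delta\psi\ge w^{1/d}$ in the sense of distributions. For
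standard mollifiers $\chi_n$, put $\psi_n=\psi*\chi_n-(\psi*\chi_n)(0)$. Then
$\Delta\psi_n\ge w^{1/d}*\chi_n$, and lower semicontinuity gives
$\liminf_nw^{1/d}*\chi_n\ge w^{1/d}\ge g$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Here $c$ depends on $T$ and the coefficients, but not on $n$. Let
$V(y)=\sqrt{1+|y|^2}$, so that $|\nabla V|\le1$ and $\|\nabla^2V\|\le1$. There
is $\ep\in(0,1/2]$ such that
\begin{equation}\label{lyap}
\langle\nabla V,b_2\rangle+\ep|b_2|\le cV .
\end{equation}
In case (2) of $(H^b)$ this is clear. In case (1), $b_2$ is locally bounded and
$\langle\nabla V,b_2\rangle(y)\le-\kappa_1|y|^{1+r}/2+\kappa_2$ for $|y|\ge1$,
so any $\ep\le\kappa_1/(2\kappa_3)$ will do.

Since $p\ge d$, the $L^d$ norm of $g=|b_1|\one_{\{|b_1|>\ell\}}$ tends to $0$ as
$\ell\to\infty$. Fix $\ell$ so large that Lemma \ref{convex} applies to
$4c_0g$, and put $U_n=V-\psi_n$. Then
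\[
V/2\le U_n\le2V,\qquad|\nabla U_n|\le2 .
\]
Convexity and $(H^\sigma)$ give
$\tr(\sigma\sigma^*\nabla^2\psi_n)\ge c_0^{-1}\Delta\psi_n\ge0$. Using
\eqref{lyap} and $|b_1|\le\ell+g$, we obtain
\[
\tfrac12\tr(\sigma\sigma^*\nabla^2U_n)+\langle b,\nabla U_n\rangle\le cV+e_n,
\qquad e_n:=\Big(2g-\frac{\Delta\psi_n}{2c_0}\Big)^+ .
\]
Here $0\le e_n\le2g$, and $e_n\to0$ at every point. It\^o's formula and
Gronwall's lemma now yield
\[
\sup_{t\le T}V(X_t)\le c\Big(V(x)+\int_0^Te_n(X_t)\dd t
+\sup_{t\le T}|N^n_t|\Big),
\]
where $N^n_t=\int_0^t\langle\nabla U_n(X_s),\sigma(X_s)\dd W_s\rangle$ satisfies
$\langle N^n\rangle_T\le4c_0T$.

We have $g\le|b|+|b_2|$ with $b_2$ locally bounded, so
$\int_0^Tg(X_t)\dd t<\infty$ a.s. By dominated convergence,
$\int_0^Te_n(X_t)\dd t\to0$ a.s. Thus
\[
\sup_{t\le T}|X_t|\le c\Big(V(x)+\liminf_{n\to\infty}\sup_{t\le T}|N^n_t|\Big).
\]
Fatou's lemma and \eqref{gauss} give, for some $\delta>0$,
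\[
\bE\exp\Big(2\delta\sup_{t\le T}|X_t|^2\Big)\le3\e^{cV(x)^2}.
\]
Since $\rho_T(\xi,\eta)^2\le2\sup_t|\xi_t|^2+2\sup_t|\eta_t|^2$, the criterion
of \cite{DGW} applies to the law of $X$.
\end{proof}

\end{document}
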